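# The number of atoms in distributionally robust reinsurance with convex risk measures

Claude

*Autonomous unpublished manuscript*

**Keywords:** Distributional robustness; moment problem; worst-case distribution; expectile; optimized certainty equivalent; stop-loss

## Abstract

We study the inner problem of distributionally robust reinsurance for a law-invariant convex risk measure on $L^p$, under the expected value premium principle. We ask how many atoms beyond $n+1$ are needed to reach the worst-case value, uniformly over all $n$ and all sets of $n$ generalized moment conditions. This number $\kappa$ is shown to be a local invariant of the risk measure. A coherent risk measure has $\kappa\le1$ if and only if it is a supremum of mixtures of the mean and one Conditional Value-at-Risk. The same class is characterized by a three-point reduction under convex moment bounds. Among risk measures that are differentiable at losses with a positive density, a convex one has $\kappa\le1$ if and only if it is a supremum of optimized certainty equivalents, and a coherent one has $\kappa\le2$ if and only if it is a supremum of divergence risk measures. Without reinsurance, expectiles are the only coherent risk measures for which $n+1$ atoms always suffice.

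## 1. Introduction

Optimal reinsurance goes back to Borch (1960) and Arrow (1963). Much of the later literature evaluates the retained loss by a coherent or convex risk measure (Artzner *et al.* 1999; Föllmer and Schied 2016), and Cai and Chi (2020) survey this work.

When only some moments of the loss are known, a contract is evaluated under the least favourable distribution with those moments. This maximization is infinite-dimensional. For an expectation, the theorem of Richter (1957) and Rogosinski (1958) reduces it to distributions with $n+1$ atoms, where $n$ is the number of moment conditions; see Kuhn *et al.* (2025). A risk measure is not linear in the distribution, and risk measures have been treated one at a time. With known mean and variance, Liu and Mao (2022) handled Value-at-Risk and Conditional Value-at-Risk (CVaR). Xie *et al.* (2023) proved that three atoms suffice for an expectile and a stop-loss contract, and noted that four suffice for a share of a stop-loss contract.No such reduction holds in general, since the worst case of a spectral risk measure can be a continuous distribution (Li 2018). See Cai *et al.* (2024) and Li *et al.* (2026) for other worst cases involving distortions.

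In this paper, we ask which risk measures admit a finite reduction, and with how many atoms. Our risk measures are law-invariant, convex and finite on $L^p$. Let $\kappa(\rho)$ be the number of atoms beyond $n+1$ that $\rho$ requires, over all generalized moment problems. We give a local criterion for every value of $\kappa$, and use it to prove the following classification.

- A coherent risk measure has $\kappa\le1$ exactly when it is a supremum of mean–CVaR mixtures. These are also exactly the coherent risk measures for which the three-point reduction holds under all convex moment bounds.
- A differentiable convex risk measure has $\kappa\le1$ exactly when it is a supremum of optimized certainty equivalents.
- A differentiable coherent risk measure has $\kappa\le2$ exactly when it is a supremum of divergence risk measures.

Differentiability is required only at losses with a positive density. We also characterize expectiles by the classical count $n+1$, and compute $\kappa$ for concave distortions.

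Sufficiency in these statements follows quickly from Richter's theorem. The contribution is necessity, where a representation of the risk measure is derived from a bound on the number of atoms. The main observation is that translations and dilations of a loss produce directions in which the risk measure is concave in the distribution. These directions use up the permitted extra atoms and force convexity in the remaining directions.

The closest characterizations known to us concern elicitability. Weber (2006), Bellini and Bignozzi (2015) and Ziegel (2016) derived shortfall risk measures and expectiles from convexity of level sets. Embrechts *et al.* (2021) characterized mean–CVaR mixtures among coherent Bayes risks. The hypotheses used here are weaker and the resulting classes are larger. Our local criterion is a real counterpart of the local maximum property of Słodkowski (1984). Lemma 3 is a minimum principle in the spirit of Kiselman (1978), proved with the test functions of viscosity theory (Crandall *et al.* 1992).

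Section 2 introduces the risk measures and the problem. The results are stated in Section 3 and proved in Section 4. Section 5 contains examples, and Section 6 concludes.

## 2. Risk measures and problem formulation

### 2.1. Risk measures

Fix an atomless probability space and $p\in[1,\infty)$, with conjugate exponent $q$. Distributions are identified with their cumulative distribution functions. Let $\mathcal P$ be the set of distributions with finite $p$th moment, equipped with the $p$-Wasserstein metric.

**Definition 1.** *A convex risk measure is a law-invariant, increasing and convex map $\rho:L^p\to\mathbb R$ with $\rho(X+c)=\rho(X)+c$ for $c\in\mathbb R$. It is coherent if it is also positively homogeneous. It is smooth if it is Gateaux differentiable at every $X$ whose density is positive on $\mathbb R$.*

We write $\rho(F)=\rho(X)$ for $X\sim F$. Put $\mathcal Z=\{Z\in L^q:Z\ge0,\ \mathbb E[Z]=1\}$. Let $\langle F,H\rangle$ be the largest value of $\mathbb E[XZ]$ with $X\sim F$ and $Z\sim H$. The following facts are standard; see Ruszczyński and Shapiro (2006) and Föllmer and Schied (2016, Chapter 4).

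**Proposition 1.** *Let $\rho$ be a convex risk measure, with convex conjugate $\rho^*$.*

(i) *$\rho$ is continuous on $L^p$ and on $\mathcal P$. If $\rho$ is coherent, it is Lipschitz and $\rho^*$ takes only the values $0$ and $\infty$.*

(ii) *$\rho(X)=\max_{Z\in\mathcal Z}\{\mathbb E[XZ]-\rho^*(Z)\}$. The maximizers form the subdifferential $\partial\rho(X)$, and the one-sided derivative in direction $V$ is $\max_{Z\in\partial\rho(X)}\mathbb E[VZ]$.*

(iii) *$\rho^*$ is law-invariant, and $\rho^*(H)=\sup_{F\in\mathcal P}\{\langle F,H\rangle-\rho(F)\}$. Both $\rho$ and $\rho^*$ increase in convex order.*

For a lower semicontinuous convex function $\varphi:[0,\infty)\to(-\infty,\infty]$, define

$$O_\varphi(X)=\sup_{Z\in\mathcal Z}\mathbb E[XZ-\varphi(Z)],\qquad D_\varphi(X)=\sup\{\mathbb E[XZ]:Z\in\mathcal Z,\ \mathbb E[\varphi(Z)]\le0\}.$$

When these are real-valued, $O_\varphi$ is an *optimized certainty equivalent* (OCE) and $D_\varphi$ is a *divergence risk measure* (Ben-Tal and Teboulle 2007; Ahmadi-Javid 2012). The usual form of an OCE is $\inf_t\{t+\mathbb E[\varphi^*(X-t)]\}$. We do not impose $O_\varphi(0)=0$.

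A *mean–CVaR mixture* is $c\,\mathbb E+(1-c)\mathrm{CVaR}_\beta$ with $c\in[0,1]$ and $\beta\in[0,1)$. These mixtures are OCEs. They are precisely the functionals $\langle\cdot,H\rangle$ in which $H$ is the distribution of some $Z\in\mathcal Z$ with at most two values.

The *expectile* $e_\alpha(X)$ is the solution $t$ of $\alpha\mathbb E[(X-t)_+]=(1-\alpha)\mathbb E[(t-X)_+]$. For $\alpha\ge1/2$ it is a supremum of mean–CVaR mixtures (Bellini *et al.* 2014). CVaR and these expectiles are smooth in the sense of Definition 1.

### 2.2. The inner problem and its number of atoms

A *moment set of order $n\ge0$* is a nonempty set

$$\mathcal S=\Big\{F\in\mathcal P:\ F(B)=1,\ \int f_j\,dF=\mu_j,\ j=1,\dots,n\Big\},$$

where $B\subset[0,\infty)$ is a Borel set and the $f_j$ are Borel functions. A *contract* is a Borel function with $0\le I(x)\le x$. For a safety loading $\theta>0$, the inner problem of robust reinsurance is

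$$\sup_{F\in\mathcal S}J(F),\qquad J(F)=\rho^F(X-I(X))+(1+\theta)\mathbb E^F[I(X)],\tag{2.1}$$

where the superscript means that $X\sim F$. We say that *$N$ atoms suffice* if the supremum is unchanged when $F$ is restricted to have at most $N$ atoms.

**Definition 2.** *The atom index $\kappa(\rho)$ is the least $k\ge0$ such that $n+1+k$ atoms suffice in (2.1) for every $n$, every moment set of order $n$ and every stop-loss contract $I(x)=(x-d)_+$. If there is no such $k$, then $\kappa(\rho)=\infty$.*

We use Richter's theorem in the following form.

**(R)** *If $F(B)=1$ and $h_0,\dots,h_n$ are $F$-integrable, there is a distribution $G$ with at most $n+1$ atoms, all in $B$, such that $\int h_j\,dG=\int h_j\,dF$ for $j\ge1$ and $\int h_0\,dG\ge\int h_0\,dF$.*

To obtain this form, first match all the integrals with finitely many atoms. Then take a basic optimal solution of the resulting linear program.

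## 3. Main results

### 3.1. The atom index

We begin with the upper bounds that follow from (R).

**Proposition 2.** *For every contract and every moment set of order $n$, $n+1+k$ atoms suffice in each of the following cases.*

(i) *$\rho$ is a supremum of convex combinations of $i$ OCEs and $j$ divergence risk measures, and $k=i+2j$.*

(ii) *$\rho$ is a function of an identifiable statistic $T:\mathcal P\to\mathbb R^k$. That is, $T(F)=t$ if and only if $\int V(t,y)\,dF(y)=0$, for some $\mathbb R^k$-valued function $V$.*

We say that $\rho$ has a *peak of dimension $k$* if there are an affine map $s\mapsto F_s\in\mathcal P$, defined near $0\in\mathbb R^k$, and a linear form $l$ such that $\rho(F_s)+l(s)$ has a strict local maximum at $0$. Here "affine" refers to mixtures of distributions.

**Theorem 1.** *For a convex risk measure, $\kappa(\rho)$ is the supremum of the dimensions of its peaks. In particular, it does not depend on $\theta$. If it is finite, then $n+1+\kappa(\rho)$ atoms suffice for every contract and every moment set of order $n$, and this number cannot be lowered for any sufficiently large $n$.*

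### 3.2. Risk measures that need few atoms

A *convex moment set* consists of all $F\in\mathcal P$ on $[0,\infty)$ that have a given mean and satisfy finitely many bounds $\int f_j\,dF\le\mu_j$, with $f_j$ convex. An upper bound on the variance is one example.

**Theorem 2.** *For a coherent risk measure, the following are equivalent.*

(i) *$\kappa(\rho)\le1$.*

(ii) *$\rho$ is a supremum of mean–CVaR mixtures.*

(iii) *Three atoms suffice in (2.1) for every convex moment set, every stop-loss contract and every $\theta>0$.*

The risk measures in (ii) are the smallest coherent ones with given values on two-point distributions; see Fröhlich and Williamson (2024). The next theorem identifies the two classes that come after them.

**Theorem 3.** *Let $\rho$ be a smooth convex risk measure.*

(i) *$\kappa(\rho)\le1$ if and only if $\rho$ is a supremum of OCEs.*

(ii) *If $\rho$ is coherent, then $\kappa(\rho)\le2$ if and only if $\rho$ is a supremum of divergence risk measures.*

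Smoothness cannot be dropped from (i), as Section 5.3 shows. At the bottom of the scale, we find the mean and the expectiles.

**Theorem 4.** (i) *A convex risk measure has $\kappa(\rho)=0$ if and only if $\rho-\mathbb E$ is constant.*

(ii) *Let $\rho$ be coherent and $I=0$. Then $n+1$ atoms suffice for every $n$ and every moment set of order $n$ if and only if $\rho=e_\alpha$ for some $\alpha\in[1/2,1)$.*

Given Theorem 1, part (i) is essentially the known fact that only the mean is convex in the distribution (Acciaio and Svindland 2013).

For a concave distortion function $g$, let $\rho_g$ be the risk measure with $\rho_g(X)=\int_0^\infty g(\mathbb P(X>x))\,dx$ for $X\ge0$.

**Theorem 5.** *Suppose that $\rho_g$ is finite on $L^p$. If $g$ is piecewise linear with $k$ kinks in $(0,1)$, then $\kappa(\rho_g)=k$. Otherwise $\kappa(\rho_g)=\infty$.*

We record two immediate consequences. The first extends Remark 3 of Xie *et al.* (2023) to all contracts.

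**Corollary 1.** *Let $p=2$ and let the mean and variance be known. For every contract, four atoms suffice for any supremum of OCEs, including an expectile with $\alpha\ge1/2$. Five suffice for any supremum of divergence risk measures.*

The second bears on elicitation complexity with respect to identifiable statistics (Frongillo and Kash 2021).

**Corollary 2.** *A smooth coherent risk measure that is a function of a two-dimensional identifiable statistic is a supremum of divergence risk measures.*

## 4. Proofs of the main results

### 4.1. Counting atoms

*Proof of Proposition 2.* Let $X\sim F\in\mathcal S$ and $Y=X-I(X)$.

(i) Choose a combination, and densities $Z_l$ for its terms, that come within $\varepsilon$ of $\rho(Y)$. By Jensen's inequality we may take $Z_l=z_l(X)$. Apply (R), preserving the integrals of the $f_j$, of every $z_l$, and of $\varphi_l(z_l)$ for the divergence terms. These are $n+k$ conditions, and they keep the $z_l$ feasible under $G$. The value that the $z_l$ give to the objective is the integral of a fixed function, which we take as $h_0$. Hence $J(G)\ge J(F)-\varepsilon$.

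(ii) Let $t$ be the value of $T$ at the distribution of $Y$. Preserve the integrals of the $f_j$ and of $V(t,x-I(x))$, and take $h_0=I$. □

*Proof of Theorem 1.* Suppose first that $\rho$ has no peak of dimension $k+1$. We show that $n+1+k$ atoms suffice for any contract.

Let $F\in\mathcal S$ and $Y=X-I(X)$. Divide the range of $Y$ into a tail $[M,\infty)$ and finitely many intervals of length at most $\varepsilon$. On each part, use (R) to preserve the mass and the integrals of $f_1,\dots,f_n$, $I$ and $Y^p$. As $\varepsilon\to0$ and $M\to\infty$, the new distribution of $Y$ converges to the old one in $\mathcal P$. Thus we may assume that $F$ has finite support.

The members of $\mathcal S$ carried by this support form a polytope. Take a maximizer of $J$ on it with the fewest atoms, say $N$. It lies in the relative interior of a face of dimension at least $N-n-1$, and $J$ is strictly smaller on the boundary of that face.

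If $N>n+1+k$, take a $(k+1)$-dimensional section of the face through the maximizer, with affine coordinates $s$. For small $\varepsilon>0$, the function $J+\varepsilon|s|^2$ has an interior maximizer $s^*$ on this section. Then $J+2\varepsilon s^*\cdot s$ has a strict maximum at $s^*$. The premium and the distribution of $Y$ are affine in $s$, so this is a peak, which is a contradiction.

Conversely, suppose that $\rho$ has a peak of dimension $k$. Restricting it to a small simplex gives distributions $F^0,\dots,F^k$ and numbers $l_0,\dots,l_k$ such that

$$\Psi(w)=\rho\Big(\sum_jw_jF^j\Big)+\sum_jw_jl_j$$

has a larger maximum on the standard simplex than on its boundary. This property survives small perturbations.

We may therefore assume that the $l_j$ are distinct and that the $F^j$ have finite supports. We may also assume that the supports are disjoint except for a common largest point $d$, to which each $F^j$ gives the same mass $\eta>0$. The total number of atoms can be any sufficiently large integer. Adding constants, we make all atoms and all $l_j$ positive.

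Move the atom of $F^j$ at $d$ to $d+l_j/((1+\theta)\eta)$, and call the result $\tilde F^j$. For $I(x)=(x-d)_+$ we have $J(\sum_jw_j\tilde F^j)=\Psi(w)$. The supports of the $\tilde F^j$ are disjoint. Let their union $B$ have $N$ points.

A distribution on $B$ is a mixture of the $\tilde F^j$ exactly when its masses on each support are proportional to those of $\tilde F^j$. This imposes $n=N-k-1$ moment conditions. The mixtures with fewer than $N=n+1+k$ atoms are those on the boundary of the simplex, so they do not suffice. □

### 4.2. A second-order test

Fix $\nu>p$ and write $\langle x\rangle=(1+x^2)^{1/2}$. Let $\xi$ have density proportional to $\langle x\rangle^{-\nu-1}$. We call a distribution *regular* if it is a finite mixture of distributions of $a+b\xi$ with $b>0$. Regular distributions are dense in $\mathcal P$. Their densities satisfy $f\asymp\langle x\rangle^{-\nu-1}$ and $f^{(j)}=O(\langle x\rangle^{-\nu-1-j})$.

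Let $\mathcal U$ be the Banach space of $C^1$ functions with finite norm

$$\|u\|=\sup_x\big\{\langle x\rangle^{\nu}|u(x)|+\langle x\rangle^{\nu+1}|u'(x)|\big\}.$$

If $F$ is regular, then $F+u\in\mathcal P$ for small $\|u\|$. Moreover, $(a,b)\mapsto F((\cdot-a)/b)-F$ is a $C^\infty$ map into $\mathcal U$.

Let $X\sim F$ be regular and $Z\in\partial\rho(X)$. By Proposition 1, $\mathbb E[Z\mid X]=\gamma(X)$ is also a subgradient. The function $\gamma$ may be taken increasing, since otherwise its increasing rearrangement would give a larger value in Proposition 1(ii). Let $\Gamma(F)$ be the set of these functions, chosen right-continuous.

Monotonicity and $\mathbb E[\gamma(X)\langle X\rangle]<\infty$ give $\gamma(x)\langle x\rangle^{1-\nu}\to0$ as $|x|\to\infty$. This justifies the integrations by parts below.

**Lemma 1.** *Let $F$ be regular and $\varepsilon_j\downarrow0$. Suppose that $G_j-F\to0$ and $(\tilde G_j-G_j)/\varepsilon_j\to u$ in $\mathcal U$. Then*

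$$\limsup_j\frac{\rho(\tilde G_j)-\rho(G_j)}{\varepsilon_j}\le\max_{\gamma\in\Gamma(F)}\Big(-\int\gamma u\,dx\Big).$$

*Proof.* Let $X\sim F$ and put $X_G=G^{-1}(F(X))$ for $G$ near $F$. On $|y-x|\le\langle x\rangle/2$, the density of $G$ is at least $c\langle x\rangle^{-\nu-1}$. Hence $|X_G-X|\le C\|G-F\|\langle X\rangle$.

By the mean value theorem, for some $\zeta_j$ between $X_{G_j}$ and $X_{\tilde G_j}$,

$$V_j:=\frac{X_{\tilde G_j}-X_{G_j}}{\varepsilon_j}=-\frac{(\tilde G_j-G_j)(X_{G_j})}{\varepsilon_j\,\tilde G_j'(\zeta_j)}.$$

These variables are bounded by $C\langle X\rangle$ and converge pointwise to $-u(X)/f(X)$. So they converge in $L^p$. For $t>\varepsilon_j$, convexity bounds the quotient in the lemma by $[\rho(X_{G_j}+tV_j)-\rho(X_{G_j})]/t$. Let $j\to\infty$, then $t\downarrow0$, and use Proposition 1(ii). □

For a family indexed by $s\in\mathbb R^{k+1}$, dots denote derivatives at $t=0$ along the line $t\mapsto ts$.

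**Lemma 2.** *Let $\kappa(\rho)\le k$ and let $F$ be regular. Let $s\mapsto G_s\in F+\mathcal U$ and $s\mapsto\Theta(s)\in\mathbb R$ be $C^2$ near $0\in\mathbb R^{k+1}$. Assume $G_0=F$ and $\rho(G_s)\le\Theta(s)$, with equality at $0$. Then, for some direction $s\ne0$ and some $\gamma\in\Gamma(F)$,*

$$\ddot\Theta\ge-\int\gamma\,\ddot G\,dx.\tag{4.1}$$

*Proof.* Let $T_s=F+DG(0)s$ be the tangent affine family. By Theorem 1, $\rho(T_s)-D\Theta(0)s$ has no strict local maximum at $0$. So there are nonzero $s_j\to0$ with $\rho(T_{s_j})\ge\Theta(0)+D\Theta(0)s_j$. We may assume $s_j/|s_j|\to s$.

With $\varepsilon_j=|s_j|^2/2$, we have $(T_{s_j}-G_{s_j})/\varepsilon_j\to-\ddot G$ and

$$\liminf_j\frac{\rho(T_{s_j})-\rho(G_{s_j})}{\varepsilon_j}\ge-\ddot\Theta.$$

Lemma 1 gives (4.1). □

We apply this test to mixtures of affine images. Let the $X_i$ be regular. Let $G(t)$ be the mixture of the distributions of $Y_i(t)=(m_i(t)+r_i(t)X_i)/\lambda_i(t)$, where $r_i(t)>0$ and the weights $\lambda_i(t)>0$ are affine in $t$. At $t=0$, let $g_i$ be the density of $Y_i$, and write $\dot Y_i=v_i(Y_i)$ with $v_i$ affine. Then

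$$-\int\gamma\,\ddot G\,dx=\sum_i\Big\{\lambda_i\int v_i^2g_i\,d\gamma+\mathbb E\big[\gamma(Y_i)(\ddot m_i+\ddot r_iX_i)\big]\Big\}.\tag{4.2}$$

Indeed, for a smooth test function $\ell$, the second derivative of $\lambda_i\ell(Y_i)$ is $\lambda_i\ell''(Y_i)\dot Y_i^2+\ell'(Y_i)(\ddot m_i+\ddot r_iX_i)$. This identifies the function $\ddot G$, and integration by parts gives (4.2).

*Proof of Theorem 2.* Let $\underline\rho$ be the supremum of the mean–CVaR mixtures that are at most $\rho$. It is a coherent risk measure, and hence continuous. If $\rho$ has a subgradient with at most two values at $X$, then $\underline\rho(X)=\rho(X)$.

(i) ⇒ (ii). Let $X\sim F$ be regular, and let $G_s$ be the distribution of $(1+s_2)X+s_1$. Then $\rho(G_s)$ is affine in $s$. By Lemma 2 and (4.2), there are $s\ne0$ and $\gamma\in\Gamma(F)$ with

$$\int(s_1+s_2x)^2f(x)\,d\gamma(x)\le0.$$

Thus $d\gamma$ is carried by at most one point, and $\gamma$ has at most two values. So $\underline\rho=\rho$ on a dense set, and therefore everywhere.

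(ii) ⇒ (i) is Proposition 2.

(ii) ⇒ (iii). We use the conditioning argument of Xie *et al.* (2023). Write $X=F^{-1}(U)$ with $U$ uniform. Choose a mixture, with level $\beta$, that comes within $\varepsilon$ of $\rho(X\wedge d)$. The nested events $\{U>\beta\}$ and $\{X>d\}$ generate at most three cells. Replace $X$ by its mean on each cell. This preserves the premium and the value of the mixture at $X\wedge d$. By Jensen's inequality, the new distribution stays in the convex moment set.

(iii) ⇒ (ii). Let $Y\ge0$ be simple, with distribution $F_Y$, and let $d>\max Y$. Put $F_\eta=(1-\eta)F_Y+\eta\delta_{d+1}$. The distributions below $F_\eta$ in convex order form a convex moment set, since it is enough to bound $\mathbb E[(X-t)_+]$ at the atoms $t$ of $F_\eta$. On this set $\mathbb E[(X-d)_+]\le\eta$.

Take three-point members with $J\ge J(F_\eta)-1/\theta$, and let $\theta\to\infty$. A limit point $G_\eta$ is a three-point member with

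$$\mathbb E^{G_\eta}[(X-d)_+]=\eta,\qquad\rho^{G_\eta}(X\wedge d)\ge\rho^{F_\eta}(X\wedge d).$$

Near $d$, the convex function $t\mapsto\mathbb E^{G_\eta}[(X-t)_+]$ lies below the line $\eta(d+1-t)$ and meets it at $d$. Hence the two coincide near $d$, and $G_\eta$ has mass $\eta$ above $d$.

As $\eta\to0$, a limit point $G$ has at most two atoms, lies below $F_Y$ in convex order, and satisfies $\rho(G)\ge\rho(Y)$. Conditioning a subgradient on the loss gives $\rho(G)=\underline\rho(G)$. Therefore $\rho(Y)\le\underline\rho(G)\le\underline\rho(Y)$. Translation and density complete the proof. □

### 4.3. Proof of Theorem 3

The "if" statements follow from Proposition 2. The converses are trivial when $\rho-\mathbb E$ is constant, so we exclude that case in this subsection. Then $\rho^*(H)<\infty$ for some nondegenerate $H$, and

$$\rho(X)-\mathbb E[X]\ge\Delta(X)-\rho^*(H),\qquad\Delta(X):=\langle F_X,H\rangle-\mathbb E[X].\tag{4.3}$$

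The functional $\Delta$ is continuous and sublinear, and it is positive at every nonconstant $X$.

Let $X_0\sim F_0$ and $X_1\sim F_1$ be regular. Let $F_{\lambda,m,r}$ be the mixture of $F_0$ and the distribution of $(m+rX_1)/\lambda$, with weights $1-\lambda$ and $\lambda$. The key lemma says that $\rho$ becomes convex under mixing once one component is suitably shifted, or shifted and rescaled.

**Lemma 3.** *Let $\rho$ be smooth and $\lambda^*\in(0,1)$.*

(i) *If $\kappa(\rho)\le1$ and $F_0-F_1=O(\langle x\rangle^{-\nu-1})$, then*

$$\inf_m\{\rho(F_{\lambda^*,m,\lambda^*})-m\}\le(1-\lambda^*)\rho(F_0)+\lambda^*\rho(F_1).$$

(ii) *If $\rho$ is coherent, $\kappa(\rho)\le2$, $\mathbb E[X_i]=0$ and $\rho(X_i)=1$ for $i=0,1$, then*

$$\inf_{m\in\mathbb R,\ r>0}\frac{\rho(F_{\lambda^*,m,r})-m}{1-\lambda^*+r}\le1.$$

*Proof.* We treat the two cases together, in four steps. Fix $\delta>0$ with $\delta<\lambda^*<1-\delta$, and let $\lambda$ range over $[\delta,1-\delta]$.

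*Step 1: the function to be minimized.* In case (i), put $z=m$, $r=\lambda$ and $\vartheta=0$. In case (ii), put $z=(m,r)$ and let $\vartheta>0$. For a fixed $\varepsilon\in(0,1/2)$, define

$$N(r_0,r_1)=(r_0r_1)^\varepsilon(r_0+r_1)^{1-2\varepsilon},\qquad\Phi(\lambda,z)=\rho(F_{\lambda,m,r})-m-\vartheta N(1-\lambda,r).$$

The function $N$ is concave, positively homogeneous and at most $r_0+r_1$.

Realize $F_{\lambda,m,r}$ by $X_0\mathbf 1_{A^c}+(m+rX_1)\mathbf 1_A/\lambda$, where $A$ is an independent event of probability $\lambda$. This shows that $\Phi$ is convex in $z$. By smoothness, it is differentiable in $z$ when $r>0$.

The gradient $\nabla\Phi$ in $z$ is jointly continuous there. Indeed, each partial derivative is both an infimum and a supremum of continuous difference quotients.

By (4.3) and compactness, $\rho(F_{\lambda,m,r})-m\ge c(|m|+r)-C$ with $c>0$. Since $N(1-\lambda,r)=O(1+r^{1-\varepsilon})$, the function $\Phi$ is coercive in $z$, uniformly in $\lambda$. In case (ii), $\rho$ is Lipschitz and $N$ has infinite slope at $r=0$. Hence $\Phi$ is strictly decreasing in $r$ on some interval $[0,\underline r]$, for all $\lambda$ and $m$. It follows that

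$$w(\lambda)=\min_z\Phi(\lambda,z)$$

is attained and continuous.

*Step 2: smooth curves of approximate minimizers.* For $M>0$, let $z_M$ minimize

$$\int_\delta^{1-\delta}\Big(\frac{|z'|^2}{2M}+\Phi(\lambda,z)\Big)d\lambda$$

over $H^1$ curves with $r\ge0$ and free endpoints. A minimizer exists by convexity and coercivity. In case (ii), comparison with $\max(r,\underline r)$ shows that $r\ge\underline r$ along it. Thus $z_M$ is $C^2$, its derivative vanishes at both ends, and

$$z_M''=M\nabla\Phi(\lambda,z_M).\tag{4.4}$$

For any fixed $\bar z$, convexity gives

$$\tfrac12\big(|z_M-\bar z|^2\big)''\ge|z_M'|^2+M\big(\Phi(\lambda,z_M)-\Phi(\lambda,\bar z)\big).\tag{4.5}$$

At a maximum of $|z_M-\bar z|^2$, the left side is nonpositive. By coercivity, all the curves stay in one compact set.

Put $w_M(\lambda)=\Phi(\lambda,z_M(\lambda))$. We claim that, locally uniformly on $(\delta,1-\delta)$,

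$$w_M\to w,\qquad|z_M'|^2/M\to0\qquad(M\to\infty).\tag{4.6}$$

To see this, let $\lambda_M\to\lambda$ in the open interval. By (4.4), a subsequence of $t\mapsto z_M(\lambda_M+t/\sqrt M)$ converges locally in $C^2$ to a bounded solution of $y''=\nabla\Phi(\lambda,y)$ on $\mathbb R$.

Let $\bar z$ minimize $\Phi(\lambda,\cdot)$. As in (4.5), $|y-\bar z|^2$ is convex. Being bounded, it is constant. The same inequality then gives $y'=0$ and $\Phi(\lambda,y)=w(\lambda)$, which proves (4.6).

*Step 3: a differential inequality.* Let a $C^2$ function $\psi$ touch $w_M$ from above at an interior point $\lambda$. Write $z=z_M$. We show that, with $C$ independent of $M$, $\lambda$ and $\psi$,

$$\psi''\ge-\frac{C(1+|z'|)^2}{M}-\begin{cases}0&\text{in case (i)},\\ C(|w_M|+|\psi'|)&\text{in case (ii)}.\end{cases}\tag{4.7}$$

Along the curve, put

$$(\lambda_0,m_0,r_0)=(1-\lambda,0,1-\lambda),\qquad(\lambda_1,m_1,r_1)=(\lambda,m,r).$$

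At the touching point, let $Y_i=(m_i+r_iX_i)/\lambda_i$, and let $\gamma$ be the unique element of $\Gamma(F_{\lambda,m,r})$. Define

$$P_i=\mathbb E[\gamma(Y_i)]-1,\qquad Q_i=\mathbb E[\gamma(Y_i)X_i]-\vartheta\,\partial_iN(r_0,r_1).$$

Then $\lambda_0P_0+\lambda_1P_1=0$. In case (i), $\nabla\Phi=P_1$. In case (ii), $\nabla\Phi=(P_1,Q_1)$, and homogeneity of $\rho$ and $N$ gives

$$w_M=\lambda_0Q_0+z\cdot\nabla\Phi.\tag{4.8}$$

Let $G_s$ be the image under $x\mapsto(1+s_2)x+s_1$ of the distribution on the curve at $\lambda+s_0$. In case (i) we set $s_2=0$. This is a mixture as in (4.2), with coefficients

$$\tilde m_i=(1+s_2)m_i+s_1\lambda_i,\qquad\tilde r_i=(1+s_2)r_i,$$

evaluated at $\lambda+s_0$. Moreover,

$$\rho(G_s)\le\Theta(s):=(1+s_2)\psi(\lambda+s_0)+\tilde m_0+\tilde m_1+\vartheta N(\tilde r_0,\tilde r_1),$$

with equality at $0$.

Apply Lemma 2 and (4.2). Discard the Hessian of $N$, which is nonpositive, and the integral of $v_1^2$, which is nonnegative. With $v(x)=s_1+s_2x$ and $d\omega=F_0'\,d\gamma$, we obtain a direction $s\ne0$ such that

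$$s_0^2\psi''+2s_0s_2\psi'\ge\lambda_0\int v^2\,d\omega+\sum_i\big(\ddot{\tilde m}_iP_i+\ddot{\tilde r}_iQ_i\big).$$

Computing the second derivatives and using (4.4), this becomes

$$s_0^2\big(\psi''-M|\nabla\Phi|^2\big)\ge\lambda_0\int v^2\,d\omega+2s_0(s_1c_1+s_2c_2),\tag{4.9}$$

where

$$c_1=P_1-P_0=P_1/\lambda_0,\qquad c_2=z'\cdot\nabla\Phi-Q_0-\psi'.\tag{4.10}$$

We next arrange that $s_0\ne0$. If $s_0=0$, then (4.9) forces the nonzero affine function $v$ to vanish on the support of $d\gamma$.

- In case (i), this requires $\gamma\equiv1$. Then $\mathbb E-\rho^*(1)$ touches $\rho$ from below. So an affine function of $\lambda$ touches $w_M$ from below, which gives $\psi''\ge0$ and hence (4.7).
- In case (ii), $\gamma$ is nonconstant by (4.3), so this requires $\gamma$ to have two values. The corresponding mean–CVaR mixture touches $\rho$ from below, has the same unique subgradient, and has index at most one. Apply Lemma 2 to this mixture, with $s_2=0$. We obtain (4.9) again, now with $s_0\ne0$.

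We may therefore assume $s_0=1$ and $\omega\ne0$. Put $\chi=(F_0-F_{Y_1})/F_0'$. Integration by parts gives $c_1=\int\chi\,d\omega$.

In case (ii), Lemma 1, applied in both directions, shows that $w_M$ is differentiable and

$$\psi'=w_M'=z'\cdot\nabla\Phi+\int\gamma\,(F_0-F_{Y_1})\,dx-\mathbb E[\gamma(Y_1)Y_1]+\vartheta\,\partial_0N.$$

Consequently,

$$c_2=\mathbb E[\gamma(Y_1)Y_1]-\mathbb E[\gamma(Y_0)Y_0]-\int\gamma\,(F_0-F_{Y_1})\,dx=\int x\chi\,d\omega.$$

Let $a+bx$ be the orthogonal projection of $\chi$ in $L^2(\omega)$ onto the constants in case (i), and onto the affine functions in case (ii). Take $b=0$ if $\omega$ is a point mass. Minimizing the right side of (4.9) over $v$ yields

$$\psi''\ge M|\nabla\Phi|^2-(ac_1+bc_2)/\lambda_0.\tag{4.11}$$

The coefficients $a$ and $b$ are bounded on the compact set of parameters. In case (i), this holds because the tail assumption makes $\chi$ uniformly bounded.

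In case (ii), $\chi$ is uniformly Lipschitz and $|\chi|\le C\langle x\rangle$. The slope $b$ is an average of chord slopes of $\chi$, so it is bounded. Also $|a|\le C\int\langle x\rangle\,d\omega/\omega(\mathbb R)$. After integration by parts, the numerator and denominator are directional derivatives of $\rho$, divided by $\lambda_0$. They are therefore continuous in $(\lambda,z)$, as in Step 1. The denominator is positive, so $a$ is bounded.

By (4.8) and (4.10), $|c_1|\le C|\nabla\Phi|$, and in case (ii)

$$|c_2|\le C(1+|z'|)|\nabla\Phi|+C|w_M|+|\psi'|.$$

Substituting in (4.11) and completing the square in $|\nabla\Phi|$ proves (4.7).

*Step 4: the maximum principle.* Suppose that $\psi$ touches $w$ from above at an interior point. Adding a quartic term makes the contact strict. By (4.6), vertical translates of $\psi$ then touch $w_M$ at points converging to this point. Passing to the limit in (4.7), we obtain

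$$\psi''\ge0\ \text{ in case (i)},\qquad\psi''\ge-C(|w|+|\psi'|)\ \text{ in case (ii)}.\tag{4.12}$$

In case (i), this says that $w$ is convex. Bound $w(\delta)$ and $w(1-\delta)$ by taking $m=0$, and let $\delta\to0$. This proves (i).

In case (ii), suppose that the infimum in the lemma is $\vartheta_0>1$. Choose $\delta$, and then $\varepsilon$, so small that

$$\rho(F_{\lambda,0,\lambda})<\vartheta_0N(1-\lambda,\lambda)\quad\text{for }\lambda=\delta,\ 1-\delta.$$

For $\vartheta=\vartheta_0$ we have $w(\lambda^*)\ge0$. The number $\max w$ is continuous in $\vartheta$ and negative for large $\vartheta$. So we can choose $\vartheta\ge\vartheta_0$ such that $\max w=0$. Let the maximum be attained at $\bar\lambda$, and note that $w<0$ at both ends.

Take $L>0$ with $L^2>C(1+L)$, and put $h(\lambda)=e^{L(\bar\lambda-\lambda)}$. For small $\eta>0$, the function $w+\eta(h-1)$ is negative at both ends and zero at $\bar\lambda$. It therefore has a nonnegative interior maximum. At that point $|w|\le\eta h$, and a vertical translate of $-\eta h$ touches $w$ from above. Then (4.12) gives $L^2\le C(1+L)$, which is a contradiction. □

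*Proof of Theorem 3.* Let $H_0,H_1$ be finitely supported distributions on $[0,\infty)$ with mean one. Put $H_\lambda=(1-\lambda)H_0+\lambda H_1$. Mixing two optimal couplings gives

$$\langle F_{\lambda,m,r},H_\lambda\rangle\ge(1-\lambda)\langle F_0,H_0\rangle+m+r\langle F_1,H_1\rangle.\tag{4.13}$$

In case (i), take $r=\lambda$. Lemma 3(i) and (4.13) imply

$$\rho^*(H_\lambda)\ge(1-\lambda)\big(\langle F_0,H_0\rangle-\rho(F_0)\big)+\lambda\big(\langle F_1,H_1\rangle-\rho(F_1)\big).$$

The pairs allowed in Lemma 3(i) are dense: add the same small multiple of an independent copy of $\xi$ to two simple variables. Taking suprema shows that $\rho^*$ is concave under these mixtures.

In case (ii), suppose $\rho^*(H_0)=\rho^*(H_1)=\infty$. There are regular $F_i$ with $\langle F_i,H_i\rangle>\rho(F_i)$. By (4.3), we may normalize them to have mean zero and $\rho(F_i)=1$. If $\rho^*(H_\lambda)=0$, then (4.13) bounds the ratio in Lemma 3(ii) below by $\min_i\langle F_i,H_i\rangle>1$. This is impossible, so $\rho^*(H_\lambda)=\infty$.

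Now let $X$ be simple. Choose $Z\in\partial\rho(X)$ that is a function of $X$, and let its distribution $H$ have support $E$. Let $\Pi$ be the polytope of distributions on $E$ with mean one. Then $H$ is in the relative interior of $\Pi$.

In case (i), the concave function $\rho^*$ is bounded below and finite at $H$, hence finite on $\Pi$. A supergradient at $H$ gives $\varphi_0:E\to\mathbb R$ such that

$$\rho^*(H')\le\int\varphi_0\,dH'\quad\text{for }H'\in\Pi,\qquad\text{with equality at }H.$$

In case (ii), the set $\{H'\in\Pi:\rho^*(H')=\infty\}$ is convex and relatively open, and does not contain $H$. Separation gives $\varphi_0$ such that $\int\varphi_0\,dH=0$ and

$$\rho^*(H')=0\quad\text{whenever }H'\in\Pi\text{ and }\int\varphi_0\,dH'\le0.$$

Let $\varphi$ be the convex envelope of $\varphi_0$, set to $\infty$ outside $[\min E,\max E]$. Take any $Z'\in\mathcal Z$ with $\mathbb E[\varphi(Z')]<\infty$. Spread each of its values over the two neighbouring points at which $\varphi=\varphi_0$. This gives $H'\in\Pi$ that dominates $Z'$ in convex order and has $\int\varphi_0\,dH'=\mathbb E[\varphi(Z')]$.

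Since $\rho^*(Z')\le\rho^*(H')$, we get $O_\varphi\le\rho$ in case (i) and $D_\varphi\le\rho$ in case (ii). The density $Z$ shows that equality holds at $X$.

The supremum of all these minorants is a convex risk measure that agrees with $\rho$ on simple variables. By continuity it equals $\rho$. □

### 4.4. Expectiles and distortions

*Proof of Theorem 4.* (i) Sufficiency is (R). Conversely, apply Lemma 2 to the translates of a regular $F$. Some $\gamma\in\Gamma(F)$ has $\int f\,d\gamma=0$, so $\gamma\equiv1$. Hence $\rho=\mathbb E-\rho^*(1)$ on a dense set, and therefore everywhere.

(ii) For sufficiency, apply (R) with $h_0(x)=\alpha(x-t)_+-(1-\alpha)(t-x)_+$ and $t=e_\alpha(F)$.

For necessity, the construction in Theorem 1, with $k=1$ and no premium, shows that

$$\rho((1-\lambda)F+\lambda G)\le\max\{\rho(F),\rho(G)\}.\tag{4.14}$$

Let $b$ be the infimum of $\mathbb E[X_-]/\mathbb E[X_+]$ over all $X$ with $\rho(X)\le0$ and $\mathbb E[X_+]>0$. Such $X$ exist by continuity, and $b\ge1$ because $\rho\ge\mathbb E$.

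Fix one such $X$. Averaging it on $\{X>0\}$ and on the complement, we may assume that it takes two values $-u<0<v$. Let $Y$ be bounded, with $\mathbb E[Y_\pm]=c\,\mathbb E[X_\pm]$ for some $c>0$. For large $M$, spread the positive values of $Y$ over $\{0,Mv\}$ and the negative values over $\{-Mu,0\}$. The result is $(c/M)F_{MX}+(1-c/M)\delta_0$. By (4.14) and convex order, $\rho(Y)\le0$.

By monotonicity, every bounded $Y$ with $\mathbb E[Y_-]>b\,\mathbb E[Y_+]$ therefore has $\rho(Y)\le0$. Conversely, $\rho(Y)\le0$ implies $\mathbb E[Y_-]\ge b\,\mathbb E[Y_+]$. Applying both statements to $Y-t$ gives $\rho(Y)=e_\alpha(Y)$ with $\alpha=b/(1+b)$. Continuity extends this to $L^p$. □

*Proof of Theorem 5.* If $g$ is linear, $\rho_g$ is the mean. If $g$ is piecewise linear with $k\ge1$ kinks, $\rho_g$ is a convex combination of $k$ mean–CVaR mixtures. So $\kappa(\rho_g)\le k$ by Proposition 2.

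Conversely, suppose there are $k$ points of $(0,1)$ near which $g$ is not affine. Exposed points are dense among extreme points. Hence there are $1>u_1^*>\dots>u_k^*>0$ and slopes $a_j$ such that $g(u)-a_ju$ has a strict maximum at $u_j^*$.

Parametrize the distributions on $\{0,\dots,k\}$ by $u_j=\mathbb P(X\ge j)$. Then $\rho_g=\sum_jg(u_j)$, which has a peak of dimension $k$. Theorem 1 gives $\kappa(\rho_g)\ge k$. □

## 5. Examples

### 5.1. Common risk measures

**Table 1.** Atom indices, for $1<r\le p$.

| Risk measure | $\kappa$ |
|---|---|
| Mean | 0 |
| $e_\alpha$ with $\alpha>1/2$, or $\mathrm{CVaR}_\beta$ with $\beta>0$ | 1 |
| Average of two expectiles with distinct levels above $1/2$ | 2 |
| $\min_t\{t+c\lVert(X-t)_+\rVert_r\}$ with $c>1$ (Krokhmal 2007) | 2 |
| $\mathbb E[X]+c\lVert(X-\mathbb E[X])_+\rVert_r$ with $0<c\le1$ | 2 |
| Average of $k$ CVaRs with distinct levels in $(0,1)$ | $k$ |
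| $\rho_g$ with $g$ strictly concave | $\infty$ |

Only the entries equal to 2 need comment. The second of them is a divergence risk measure, and the other two are functions of two-dimensional identifiable statistics. This gives $\kappa\le2$. At a regular distribution, each has a unique subgradient, which takes at least three values. The proof of Theorem 2 then excludes $\kappa\le1$.

### 5.2. Particular uncertainty sets

The index is a bound over all moment sets, and special sets may need fewer atoms. Consider the mean–semideviation in the fifth row of Table 1, and suppose that one of the $n$ conditions fixes $\mathbb E[X]$. Fixing the mean of the retained loss then also fixes the premium. By (R), $n+2$ atoms suffice, although $\kappa=2$.

### 5.3. Smoothness is needed in Theorem 3(i)

Let $\ell(x)=x+\langle x\rangle/2$. Choose a smooth, compactly supported $h$ with

$$h(0)=h(\pm1)=0,\qquad h'(0)=-h'(\pm1)>0,$$

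small enough that $\ell\pm h$ are strictly convex. Put $O(X)=\min_t\{t+\mathbb E[\ell(X-t)]\}$, with minimizer $t(X)$. Define $O_\pm$ in the same way from $\ell\pm h$, and let $S(X)=\mathbb E[h'(X-t(X))]$. If $S(X)=0$, then $t(X)$ solves all three problems, so $O_+\vee O_-\ge O$ at $X$.

Let $F_u=u\delta_0+(1-u)(\delta_{-1}+\delta_1)/2$. Then $t(F_u)=0$, the value $O(F_u)$ is affine in $u$, and $S(F_u)$ has the sign of $2u-1$. For $u\ne1/2$, the point $t=0$ is not optimal for $O_\pm$. Hence there is $\eta>0$ such that $O_+\vee O_-<O-\eta$ at $F_{1/4}$ and $F_{3/4}$. Define

$$\rho=\begin{cases}O_+\vee O_-\vee(O-\eta),&S>0,\\ O_+\vee O_-,&S\le0.\end{cases}$$

Near every point, $\rho$ agrees with one of these two maxima. It is therefore a convex risk measure, and $\kappa(\rho)\le1$ by Theorem 1.

Suppose that $\rho$ is a supremum of OCEs. Choose OCEs $O_{\varphi_j}\le\rho$ and densities $z_j(X)$ whose values approach $\rho$ at $X\sim F_{3/4}$. Since $\rho=O-\eta$ near this point, $z_j\to\ell'$ on $\{-1,0,1\}$. Thus the lines $\{F:\int z_j\,dF=1\}$ of distributions on these three points converge to the line $\{F_u\}$.

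On each such line, $\int(xz_j-\varphi_j(z_j))\,dF$ is an affine minorant of $\rho$. In the limit, $\rho(F_{3/4})$ is at most the value of the chord joining $\rho(F_{1/4})$ and $\rho(F_u)$, for $u$ slightly above $3/4$. This is false, because $\rho=O-\eta$ at $F_{3/4}$ and $F_u$, while $\rho<O-\eta$ at $F_{1/4}$.

## 6. Concluding remarks

We have shown that a small bound on the number of atoms, valid for all moment sets, determines the form of the risk measure. In particular, the three-point reduction under convex moment bounds holds for a coherent risk measure exactly when it is a supremum of mean–CVaR mixtures.

The explicit classification has limits. Beyond the cases in Theorems 2–5, we have only the criterion of Theorem 1 and the bounds of Proposition 2. We do not know whether smoothness is needed in Theorem 3(ii). We also have not characterized the risk measures that admit a reduction for the mean–variance sets alone.
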